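# Repeated Lower Markov Combination of Three Gaussian Graphical Models Can Take Uncountably Many Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** When two statistical models are repeatedly replaced by the marginals of their lower or upper Markov combination, they stop changing after at most two rounds. We ask what happens with more than two models. For families of positive densities, we determine the overlap patterns for which repeated upper combination always stops after finitely many rounds. The main result concerns the lower combination. We construct three Gaussian graphical models for which it takes uncountably many rounds and ends in a family that is not a Borel set. Given three graphs, it is undecidable whether finitely many rounds suffice, and it is $\Pi^1_1$-complete to decide whether two variables are independent throughout the final family.

## 1. Introduction

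Suppose that several laboratories have each established a model for a set of variables, and that these sets overlap. A laboratory which trusts the others can discard any distribution in its own model that some other model is unable to match on their common variables. This may leave further distributions without a match, so the comparison must be repeated. We ask whether the process ends, and what it leaves behind.

One such comparison amounts to taking a marginal of the lower Markov combination of Massa and Lauritzen [16], who built on the meta-Markov combination of [7]. They also defined an upper combination, which enlarges the models. For two models they showed that repeated lower combination stops after one round and repeated upper combination after two [16, Proposition 4.13]. An algebraic description of Gaussian combinations is given in [17]. For discrete models, [15] extends the stability of the super Markov combination and examines associativity for three models that are already pairwise meta-consistent. To our knowledge, repeated combination of three or more models has not been studied.

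There is related work in other areas. The discarding procedure is a form of arc consistency [14], and it is classical that it stops when the sets of variables have a junction tree [2]. Closest to our construction is the work of Boege [4], who encodes von Staudt's ruler constructions in Gaussian conditional independence and dependence constraints. He shows that the Gaussian implication problem is polynomial-time equivalent to the existential theory of the reals, which is decidable. Implication is undecidable for discrete variables with unbounded state spaces [13].

Our input consists only of three undirected graphs, with no dependence constraints or numerical constants. We show that the corresponding Gaussian models can simulate the iteration of any semialgebraic relation defined over $\mathbb Q$. Theorem 5.1 draws three consequences. Repeated lower combination can take $\omega_1$ rounds, where $\omega_1$ is the first uncountable ordinal, and this is the maximum for Gaussian graphical models. Finite termination is undecidable. Independence in the final family is $\Pi^1_1$-complete, and so remains undecidable with an oracle for the halting problem.

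Section 2 gives two small examples, and Section 3 treats consistency for several families. Section 4 defines the two processes and bounds their lengths. Section 5 proves the main theorem, and Section 6 concludes.

## 2. Motivating examples

**Definition 2.1.** The Gaussian graphical model of an undirected graph consists of the centred normal distributions whose concentration matrix $K$ is positive definite and vanishes at all pairs of distinct non-adjacent vertices.

We shall use the following parametrization. Let the vertex set be a disjoint union $W\cup H$ with no edges inside $H$. For $w\in W$, define $z_w\in\mathbb R^H$ by $z_w(h)=K_{wh}/\sqrt{K_{hh}}$. The marginal over $W$ has concentration matrix $\kappa_{ab}=K_{ab}-\langle z_a,z_b\rangle$, and we write $c_{ab}=-\kappa_{ab}$.

A member of the model is thus specified by a positive definite $\kappa$, positive numbers $K_{hh}$, and vectors $z_w$ supported on the neighbours of $w$ in $H$. The only restriction is

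$$\langle z_a,z_b\rangle=c_{ab}\qquad\text{for distinct non-adjacent } a,b\in W. \tag{2.1}$$

Given the variables in $W$, those in $H$ are independent. The conditional distribution of $h$ determines, and is determined by, $K_{hh}$ and the column $(z_w(h))_{w\in W}$. We call these the *data* of $h$. Hence two such distributions agree over $W\cup T$, where $T\subseteq H$, exactly when they have the same $\kappa$ and the same data for all $t\in T$.

**Example 2.1.** [Pairwise agreement is not joint agreement] Consider the models of the three paths $u-1-2-v$, $u-2-3-v$ and $u-3-1-v$. Any two induce the same path model on their common variables, so nothing is discarded. Yet $u$ and $v$ are independent in every joint distribution whose marginals belong to the three models. Otherwise the correlations would satisfy $|\rho_{u1}|>|\rho_{u2}|>|\rho_{u3}|>|\rho_{u1}|$. □

**Example 2.2.** [Infinitely many rounds with eight variables] Let $W=\{1,\dots,5\}$, and let study $i$ observe $W\cup\{t_i,t_{i+1}\}$, with indices modulo 3. Each $t_i$ has neighbours $1,2,3,4$, and $t_1$ is also adjacent to $5$. The edges missing inside $W$ in study $i$ are $12$, $13$, $23$ and $i4$. In study 1, the edge $45$ is missing as well.

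Fix $\kappa$ with diagonal entries 10, $c_{23}=2$, $c_{34}=c_{45}=1$, and all other off-diagonal entries zero. A distribution is never discarded if and only if it lies on a doubly infinite chain that runs cyclically through the studies, with consecutive members agreeing on their common variables. Such a chain has columns $x^n\in\mathbb R^5$, belonging to $t_n$, which satisfy

$$x^n_ax^n_b+x^{n+1}_ax^{n+1}_b=c_{ab}$$

whenever $ab$ is missing in study $n$.

For $s\ne0$, start with $x^1=(1,1,1,s,1/s)$ and $x^2=(-1,1,1,s,0)$. The pairs $12,13,23$ force $x^n$ to begin with $((-1)^{n+1},1,1)$, up to the sign of the whole column. The pairs $14,24,34$ then transform the fourth coordinate successively by $\xi\mapsto\xi$, $\xi\mapsto-\xi$ and $\xi\mapsto1-\xi$. Thus $x_4^{3k+1}=s+k$, and the equation for the pair $45$ is solvable exactly when this number is nonzero.

The initial distribution therefore survives exactly when $s\notin\mathbb Z$. Finitely many rounds leave semialgebraic families, so they cannot suffice. □

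## 3. Consistency of several families

Let $A_1,\dots,A_m$ be finite sets of variables, $m\ge2$, and let $\mathcal F_i$ be a family of densities over $A_i$. We write $f_C$ for a marginal of $f$, and $\mathcal F^{\downarrow C}$ for the family of such marginals.

As in [7, 16], distributions $f$ over $A$ and $g$ over $B$ are *consistent* if $f_{A\cap B}=g_{A\cap B}$. We then call them *partners*. Two families are *meta-consistent* if every member of each has a partner in the other.

**Definition 3.1.** The *final families* $\mathcal F_i^\infty\subseteq\mathcal F_i$ form the largest pairwise meta-consistent system of subfamilies.

This system exists because a componentwise union of pairwise meta-consistent systems is again pairwise meta-consistent.

**Definition 3.2.** Let $f\in\mathcal F_i$, and consider the finite words in $1,\dots,m$ that begin with $i$. An *unfolding* of $f$ assigns a member of $\mathcal F_j$ to every such word ending in $j$. It assigns $f$ to the word $i$, and partners to any word and each of its one-letter extensions. An unfolding *of depth $n$* does this for the words of length at most $n$.

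We identify Gaussian distributions with their concentration matrices. Recall that a set is *analytic* if it is a continuous image of a Borel subset of a Polish space.

**Proposition 3.1.** *A member of $\mathcal F_i$ belongs to $\mathcal F_i^\infty$ if and only if it has an unfolding. For Gaussian graphical models, the final families are analytic.*

*Proof.* A member of $\mathcal F_i^\infty$ can be unfolded within the final families. Conversely, the distributions in an unfolding form a pairwise meta-consistent system. For Gaussian graphical models, the unfoldings form a closed subset of a countable product of Polish spaces, and $\mathcal F_i^\infty$ is a projection of this subset. □

## 4. Repeated Markov combinations

Let $\mathcal F$ and $\mathcal G$ be families of positive densities over $A$ and $B$, and put $S=A\cap B$. The lower combination $\mathcal F\,\underline\star\,\mathcal G$ consists of the densities $fg/g_S$ for consistent $f\in\mathcal F$ and $g\in\mathcal G$. The upper combination $\mathcal F\,\overline\star\,\mathcal G$ consists of $fg/g_S$ and $fg/f_S$ for all $f\in\mathcal F$ and $g\in\mathcal G$ [16]. A process *stops* when a further round changes none of the families.

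### 4.1. Repeated upper combination

**Definition 4.1.** A round of the *upper process* simultaneously replaces each $\mathcal F_i$ by $\bigcup_{j\ne i}(\mathcal F_i\,\overline\star\,\mathcal F_j)^{\downarrow A_i}$.

So a round adds the distributions obtained by replacing the marginal over an overlap with one from the other study.

For a variable $v$, let $I(v)=\{i:v\in A_i\}$. Borrowing a term from database theory [6], we call $A_1,\dots,A_m$ *hierarchical* if any two of the sets $I(v)$ are nested or disjoint. This always holds when $m=2$.

**Proposition 4.1.** *If $A_1,\dots,A_m$ are hierarchical, the upper process stops after at most $2m-2$ rounds for all nonempty families of positive densities. Otherwise there are families, each consisting of one Gaussian distribution, for which it does not stop after finitely many rounds.*

*Proof.* Assume that the sets are hierarchical, and group the variables with equal $I(v)$ into blocks. Each $A_i$ is a union of blocks $B_1,B_2,\dots$ with $I(B_1)\supsetneq I(B_2)\supsetneq\cdots$. The predecessors of a block, and hence its position $r$, do not depend on $i$. Every overlap $A_i\cap A_j$ is an initial segment of this list.

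Factorize each original distribution into the conditionals of its blocks given their predecessors. For each block, pool the conditionals from all studies containing it. A round only exchanges initial segments of factors, so it only produces products of pooled conditionals. We show that it eventually produces all of them.

Consider such a product over $B_1,\dots,B_r$, whose last factor comes from $f\in\mathcal F_j$. We claim that it occurs as a marginal in study $j$ after $2r-2$ rounds, and in every study containing $B_r$ after $2r-1$ rounds. The second assertion follows from the first by one combination, and the first is trivial for $r=1$.

For $r>1$, choose $l\in I(B_{r-1})\setminus I(B_r)$, so that $A_l\cap A_j=B_1\cup\dots\cup B_{r-1}$. By induction, the product of the first $r-1$ factors occurs as a marginal in study $l$ after $2r-3$ rounds. Combining with $f$ proves the claim. Finally $r\le m$, and if $r=m$ then $B_r$ belongs to just one study. Hence $2m-2$ rounds suffice.

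If the sets are not hierarchical, there are $a,b\in A_i$ with $a\in A_j\setminus A_l$ and $b\in A_l\setminus A_j$. Let all variables in all studies be independent and standard normal, except that in study $i$ the pair $(a,b)$ has concentration matrix $\left(\begin{smallmatrix}p&-1\\-1&q\end{smallmatrix}\right)$ with $p=q=2$. Taking the marginal from study $j$ replaces $p$ by $1+1/q$. Taking it from study $l$ replaces $q$ by $1+1/p$. Alternating these steps gives the distinct values $3/2,5/3,8/5,\dots$, whereas finitely many rounds produce only finite families. □

### 4.2. Repeated lower combination

**Definition 4.2.** The *lower process* is defined for ordinals $\alpha$ by $\mathcal F_i^0=\mathcal F_i$ and

$$\mathcal F_i^{\alpha+1}=\bigcap_{j\ne i}(\mathcal F_i^\alpha\,\underline\star\,\mathcal F_j^\alpha)^{\downarrow A_i},$$

taking intersections at limit ordinals. Its *length* is the first ordinal at which it stops.

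A round keeps exactly the distributions that have a partner in every other current family. Members of the final families are never removed, so the process stops precisely when it reaches those families.

If the sets $A_i$ have a junction tree, the length is at most $m-1$, by the standard argument [2]. Starting from $f\in\mathcal F_i^{m-1}$, choose partners outwards along the tree. The chosen distributions are pairwise consistent, so $f\in\mathcal F_i^\infty$.

The following bound is an instance of a known principle for inductive definitions [5]. We give a direct proof.

**Proposition 4.2.** *For finitely many Gaussian graphical models, the lower process has length at most $\omega_1$.*

*Proof.* Let $f\in\mathcal F_i^\alpha$ for every countable $\alpha$. Fix a compatible complete metric and a countable base on each model.

For each $n\ge1$ we choose basic open sets $O^n_\sigma$ of diameter below $1/n$, indexed by the words $\sigma$ of length at most $n$, with $\overline{O^{n+1}_\sigma}\subseteq O^n_\sigma$. We require that, for every countable $\alpha$, some unfolding of $f$ of depth $n$ has its members in these sets and in the families of stage $\alpha$. For $n=1$, take a small basic neighbourhood of $f$.

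Given the sets for $n$ and a countable $\alpha$, take such an unfolding at stage $\alpha+1$. Extend it to depth $n+1$ within stage $\alpha$, and choose small enough basic neighbourhoods of its members. There are only countably many possible choices of neighbourhoods, so one choice occurs for uncountably many $\alpha$. As the families decrease, it serves for every countable $\alpha$.

For each word, the chosen sets shrink to a point. Consistency is a closed condition, so these points form an unfolding of $f$. Thus $f\in\mathcal F_i^\infty$. □

## 5. Combining three Gaussian graphical models

**Theorem 5.1.**

(a) *There are three Gaussian graphical models whose lower process has length exactly $\omega_1$ and for which $\mathcal F_1^\infty$ is not a Borel set.*

(b) *No algorithm decides, given three graphs, whether the lower process of their Gaussian graphical models has finite length.*

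(c) *Given three graphs and two common vertices $u,v$, it is $\Pi^1_1$-complete to decide whether $u$ and $v$ are independent in every member of the final Gaussian family $\mathcal F_1^\infty$.*

Let $R\subseteq\mathbb R^d\times\mathbb R^d$ be defined by a Boolean combination of polynomial inequalities over $\mathbb Q$. Introducing variables for square roots and inverses, and taking products and sums of squares, we compute an integer polynomial $\Phi$ with

$$(s,s')\in R\iff\exists\,\theta\in\mathbb R^l:\ \Phi(s,s',\theta)=0.$$

We shall let the first study test one step of $R$, while the other two carry its output back to its input. Graphical models allow any interaction to vanish, and a vanishing interaction could alter the relation being tested. We therefore arrange that any such failure switches the test off entirely.

### 5.1. Testing a relation by orthogonality

A *test* is a pair of terms $\tau,\sigma$ built from given vectors of $\mathbb R^3$ by cross products, with at least one cross product occurring. Its *value* is $\Delta=\langle\tau,\sigma\rangle$. Joining the roots of the two expression trees gives a tree whose leaves carry the given vectors, possibly with repetitions. Its inner nodes, called *gates*, have degree three. A *labelling* assigns vectors of $\mathbb R^3$ to the gates so that adjacent nodes are orthogonal.

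**Proposition 5.1.** *A labelling with all gates nonzero exists if and only if $\Delta=0$. Whatever the value of $\Delta$, for each gate $g$ there is a labelling in which $g$ is the only zero gate.*

*Proof.* Any two vectors of $\mathbb R^3$ have a nonzero common normal. We can therefore work from the leaves towards any chosen node, giving every other gate a nonzero vector orthogonal to its two neighbours farther from that node. Working towards $g$ and labelling it zero proves the second assertion.

If no subterm evaluates to zero, nonzero labels must be multiples of the values of the corresponding subterms. The condition on the edge between the roots is then $\Delta=0$.

If some subterm evaluates to zero, then $\Delta=0$. Work towards a minimal such subterm. If it is a leaf, the condition on its edge is automatic. If it is a gate, its two arguments receive parallel vectors, so its three neighbours have a nonzero common normal. □

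Put $T_i=\{t_{i1},\dots,t_{id}\}$ for $i=1,2,3$, and let $H=\{1,2,3\}\cup T_1\cup T_2$. We use the following variable *base vectors* in $\mathbb R^H$, where $1\le j\le l$ and $1\le k\le d$. Each vanishes outside its permitted coordinates, some of which are designated as *keys*. Cross products use only the coordinates $1,2,3$.

| vectors | permitted coordinates | keys |
|---|---|---|
| $e_i$ for $i=1,2,3$ | $i$ | $i$ |
| $x$ | $1,3$ | $1,3$ |
| $y$ | $2,3$ | $2,3$ |
| $w_j$ | $1,3$ | $3$ |
| $p_{ik},q_{ik}$ for $i=1,2$ | $i,t_{ik}$ | $i$ |
| $a_k,b_k$ | $1,2,3,t_{1k},t_{2k}$ | none |

The next proposition is von Staudt's arithmetic expressed by cross products; compare [4, 9, 20].

**Proposition 5.2.** *From $\Phi$ one can compute a test on the base vectors with the following properties.*

(i) *If a key or some $b_k(3)$ is zero, then $\Delta=0$.*

(ii) *Suppose that all keys and all $a_k(3),b_k(3)$ are nonzero, and put $\lambda=x(1)/x(3)$ and $\mu=y(2)/y(3)$. Then $\Delta=0$ if and only if $\lambda^2=\mu^2=1$ and $\Phi(s,s',\theta)=0$, where*

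$$s_k=-\frac{a_k(1)b_k(1)}{a_k(3)b_k(3)},\qquad s'_k=-\frac{a_k(2)b_k(2)}{a_k(3)b_k(3)},\qquad\theta_j=\frac{w_j(1)}{\lambda w_j(3)}.$$

*Proof.* Assume the hypotheses of (ii). Write $[\xi,\eta]$ for any nonzero multiple of $(\lambda\xi,\mu\eta,1)$, and let $\xi(\cdot),\eta(\cdot)$ denote these affine coordinates. Then

$$e_3=[0,0],\quad x=[1,0],\quad y=[0,1],\quad x\times e_2=[-\lambda^{-2},0],\quad y\times e_1=[0,-\mu^{-2}].$$

With $\delta=(x\times y)\times e_3$, direct calculation gives, for all real $\xi,\eta$,

$$\begin{aligned}
([\xi,\eta]\times e_2)\times e_2&=[\xi,0], & ([\xi,\eta]\times e_1)\times e_1&=[0,\eta],\\
([\xi,\eta]\times\delta)\times e_2&=[\xi+\eta,0], & ([\xi,\eta]\times\delta)\times e_1&=[0,\xi+\eta],\\
([\xi,0]\times e_2)\times([0,\eta]\times e_1)&=[\xi,\eta], & (e_3\times[1,\eta])\times([\xi,0]\times e_2)&=[\xi,\xi\eta].
\end{aligned}$$

These identities extract, move, add and multiply coordinates. They give a term with value $[\Psi,0]$ for every polynomial $\Psi$ with nonnegative integer coefficients in the coordinates of $a_k$, $b_k$, $w_j$, $x\times e_2$ and $y\times e_1$. Write

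$$\Phi\big((-\xi(a_k)\xi(b_k))_k,\,(-\eta(a_k)\eta(b_k))_k,\,(\xi(w_j))_j\big)^2+(1+\xi(x\times e_2))^2+(1+\eta(y\times e_1))^2$$

as a difference $\Psi_+-\Psi_-$ of two such polynomials. The terms $\tau=[\Psi_+,0]$ and $\sigma=[\Psi_-,0]\times e_2$ are orthogonal exactly when $\Psi_+=\Psi_-$. This gives (ii).

For $i\ne j$ and any vector $z$, we have $e_i\times(z\times e_j)=-e_i(i)\,z(i)\,e_j$. Substituting this term for one leaf $e_j$ multiplies $\Delta$ by $-e_i(i)z(i)$. Both $e_1$ and $e_2$ occur as leaves, so we can do this for every key and every $b_k(3)$. This gives (i) and preserves (ii). □

### 5.2. The three graphs

The set $W$ of common variables has a vertex for each base vector, and a vertex for each gate, with permitted coordinates $1,2,3$. Each key receives a new vertex, its *mate*, whose only permitted coordinate is that of the key. Each gate receives a mate with permitted coordinates $1,2,3$.

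We define two disjoint sets of pairs of vertices.

- $Z$ consists of the adjacent pairs in the tree of the test, and the pairs $\{p_{ik},q_{ik}\}$, $\{a_k,p_{ik}\}$ and $\{b_k,q_{ik}\}$.
- $M$ consists of the pairs $\{a_k,b_k\}$, and the pairs joining a mate to its base vector or gate.

The pairs in $M$ form disjoint paths. Join these into a single path $\Pi$ through all of $W$, inserting a new vertex with no permitted coordinates between consecutive pieces. No pair in $Z$ is an edge of $\Pi$. Let $u$ and $v$ be the ends of $\Pi$.

The three studies observe

$$A_1=W\cup H,\qquad A_2=W\cup T_2\cup T_3,\qquad A_3=W\cup T_3\cup T_1.$$

In every graph containing it, $h\in H$ is adjacent exactly to the vertices of $W$ for which $h$ is permitted. The vertex $t_{3k}$ is adjacent exactly to $a_k$ and $b_k$. Inside $W$ the edges are as follows.

- $G_1$ has all pairs outside $Z\cup M$.
- $G_2$ has the edges of $\Pi$ and the pairs with a common neighbour in $T_2$, except that all pairs $\{a_k,b_k\}$ are omitted.
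- $G_3$ is defined like $G_2$, with $T_1$ in place of $T_2$.

Let $\mathcal F_i$ be the model of $G_i$. We use the parametrization (2.1), denoting a vertex of $W$ and its vector by the same letter.

A pair outside $\Pi$ can have $c_{ab}\ne0$ in $\mathcal F_2$ only if it has a common neighbour in $T_2$. It then contains some $p_{2k}$ or $q_{2k}$, which has no neighbour in $T_1\cup T_3$, and so $c_{ab}=0$ in $\mathcal F_3$. Hence after one round only distributions whose $\kappa$ is supported on $\Pi$ and the diagonal remain.

Fix such a $\kappa$. Partners have the same $\kappa$, so the process acts separately on the distributions with this marginal, which we call the *fibre* over $\kappa$. Put $\gamma_k=c_{a_kb_k}$. For a distribution involving $T_i$, define $\pi_i\in\mathbb R^d$ by

$$\pi_{ik}=a_k(t_{ik})\,b_k(t_{ik}).$$

By (2.1), the fibres of $\mathcal F_2$ and $\mathcal F_3$ consist of arbitrary data subject only to

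$$\pi_2+\pi_3=\gamma\qquad\text{and}\qquad\pi_3+\pi_1=\gamma, \tag{5.1}$$

respectively. Let $R_\kappa$ be the set of pairs $(\pi_1,\pi_2)$ arising from the fibre of $\mathcal F_1$. Call $\kappa$ *regular* if $c_{ab}\neq0$ for every pair in $M$.

**Proposition 5.3.** *If $\kappa$ is regular, then $R_\kappa=\{(\gamma s,\gamma s'):(s,s')\in R\}$, with products taken coordinatewise. Otherwise $R_\kappa=\mathbb R^d\times\mathbb R^d$.*

*Proof.* The conditions on the fibre of $\mathcal F_1$ are that pairs in $Z$ are orthogonal and that pairs in $M$ have the inner products $c_{ab}$.

Let $\kappa$ be regular. The mates force all keys and gates to be nonzero. Thus $p_{ik},q_{ik}$ form an orthogonal basis of the plane with coordinates $i,t_{ik}$. The projections of $a_k$ and $b_k$ to this plane are multiples of $q_{ik}$ and $p_{ik}$ respectively, and so are orthogonal. It follows that

$$a_k(i)b_k(i)=-\pi_{ik}\quad(i=1,2),\qquad a_k(3)b_k(3)=\gamma_k\ne0.$$

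Proposition 5.1 gives $\Delta=0$, and Proposition 5.2 gives $(\pi_1/\gamma,\pi_2/\gamma)\in R$.

For the reverse inclusions, let $\pi_1,\pi_2$ be given. Take the $e_i$ to be the standard unit vectors, and set $x=(1,0,1)$, $y=(0,1,1)$ and $w_j=(\theta_j,0,1)$. On their permitted coordinates, set

$$p_{ik}=(1,-1),\quad q_{ik}=(1,1),\quad a_k=(1,1,1,1,1),\quad b_k=(-\pi_{1k},-\pi_{2k},\gamma_k,\pi_{1k},\pi_{2k}).$$

These vectors yield $\pi_1,\pi_2$ and satisfy all conditions between base vectors.

If $\kappa$ is regular and $(\pi_1/\gamma,\pi_2/\gamma)\in R$, choose $\theta$ so that $\Phi$ vanishes. Then $\Delta=0$, and all gates can be labelled by nonzero vectors.

If $\kappa$ is not regular, take $\theta=0$ and choose one pair in $M$ with $c_{ab}=0$. There are three cases.

1. The pair is $\{a_k,b_k\}$. Then $b_k(3)=0$, so $\Delta=0$, and we label all gates by nonzero vectors.
2. The pair belongs to a key. Set that key to zero, and if it lies in some $p_{ik}$ or $q_{ik}$, set that whole vector to zero. The conditions between base vectors persist and $\Delta=0$, so again we label all gates by nonzero vectors.
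3. The pair belongs to a gate. Use a labelling in which only that gate is zero.

It remains to choose the mates, each of which occurs in just one condition. That condition can be met because either the key or gate is nonzero, or the required inner product is zero. □

For a relation $S$, put $S^0=S$. Let $S^{\alpha+1}$ consist of the pairs $(s,s')\in S^\alpha$ having both a predecessor $(r,s)\in S^\alpha$ and a successor $(s',r')\in S^\alpha$, and take intersections at limit ordinals. The eventual value $S^\infty$ consists of the steps of doubly infinite $S$-paths. For finite $n$, the set $S^n$ is nonempty exactly when $S$ has a path of $2n+1$ steps.

**Proposition 5.4.** *Let $f$ belong to the fibre of $\mathcal F_1$ over $\kappa$, and put $S=R_\kappa$ and $\pi(f)=(\pi_1,\pi_2)$.*

(i) *If $\pi(f)\in S^\alpha$, then $f\in\mathcal F_1^\alpha$.*

(ii) *If $f\in\mathcal F_1^{3n}$ with $n$ finite, then $\pi(f)\in S^n$.*

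(iii) *$f\in\mathcal F_1^\infty$ if and only if $\pi(f)\in S^\infty$.*

*Proof.* A *link* from $f$ to $f'\in\mathcal F_1$ is a pair $(g,g')\in\mathcal F_2\times\mathcal F_3$ such that consecutive members of $f,g,g',f'$ are partners. Within the fibre, a link exists exactly when $\pi_2(f)=\pi_1(f')$. Necessity follows from (5.1). For sufficiency, take the data of $T_2$ from $f$, those of $T_1$ from $f'$, and any data of $T_3$ with $\pi_3=\gamma-\pi_2(f)$.

Let $\mathcal H_1^\alpha$ consist of the members $f$ of the fibre with $\pi(f)\in S^\alpha$. Let $\mathcal H_2^\alpha$ and $\mathcal H_3^\alpha$ consist of the first and second members of links between them. These families decrease with $\alpha$.

Every member of $\mathcal H_i^{\alpha+1}$ has a partner in each $\mathcal H_j^\alpha$. For $i=1$ we use links to a successor and from a predecessor, and for $i=2,3$ the defining link supplies the partners. Transfinite induction gives $\mathcal H_i^\alpha\subseteq\mathcal F_i^\alpha$, which proves (i).

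If $f\in\mathcal F_1^{\alpha+3}$, three successive choices of partners give a link from $f$ to a member of $\mathcal F_1^\alpha$. Going round the studies in the other direction gives a link from such a member to $f$. Induction proves (ii). Within the final families these links can be continued indefinitely in both directions. Together with (i), this proves (iii). □

**Corollary 5.1.** *The three models computed from $R$ have the following properties.*

(i) *If $R^n=\emptyset$ for some finite $n$, the lower process has finite length.*

(ii) *If $R^\alpha\ne R^\infty$, its length exceeds $\alpha$.*

(iii) *The variables $u$ and $v$ are independent throughout $\mathcal F_1^\infty$ if and only if $R^\infty=\emptyset$.*

(iv) *If $\mathcal F_1^\infty$ is Borel, then so is $R^\infty$.*

*Proof.* For (i), we may take $n\ge1$. By Propositions 5.3 and 5.4, the regular fibres of $\mathcal F_1$ are empty after $3n$ rounds, and its other fibres never change. Thus $\mathcal F_1^{3n}=\mathcal F_1^\infty$.

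Any $g\in\mathcal F_2^{3n+2}$ has a partner $g'\in\mathcal F_3^{3n+1}$, and both have partners in $\mathcal F_1^\infty$. Adding $g$ and $g'$ to the final families preserves pairwise meta-consistency, so $g\in\mathcal F_2^\infty$. The same argument applies to the third family.

Now let $\kappa_0$ have diagonal entries 3, entries $-1$ on $\Pi$, and zeros elsewhere. Then $R_{\kappa_0}=R$, and Proposition 5.4 gives (ii).

For $\kappa$ supported on $\Pi$, the cofactor formula shows that the covariance of $u$ and $v$ is $\prod_{ab\in\Pi}c_{ab}/\det\kappa$. It is nonzero for $\kappa_0$, and zero whenever $\kappa$ is not regular. With Propositions 5.3 and 5.4, this gives (iii).

Finally, $\pi$ is continuous. Within the fibre over $\kappa_0$, it maps $\mathcal F_1^\infty$ onto $R^\infty$ and its complement onto $R\setminus R^\infty$. If $\mathcal F_1^\infty$ is Borel, both images are analytic. Since $R$ is Borel, (iv) follows from Suslin's theorem that an analytic set with analytic complement is Borel [11]. □

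### 5.3. Proof of Theorem 5.1

It remains to choose $R$. The devices below are adapted from the study of piecewise affine systems [3] and of programs with unbounded choice [1].

*Proof of (b).* Hooper [10] proved that it is undecidable whether a Turing machine runs forever from some configuration, with arbitrary state and arbitrary infinite tape. By compactness, such a configuration exists exactly when the machine has arbitrarily long runs.

Encode the state by an integer. Encode the two halves of the tape by the expansions of two numbers in $[0,1)$, in base equal to the size of the alphabet. A step of the machine is then a partial map with finitely many rational affine pieces. Every finite tape pattern is represented, so the map has arbitrarily long orbits exactly when the machine has arbitrarily long runs.

Add a real counter, which must be at least 1 before each step and is then decreased by 1. Let $R$ be the resulting relation. The counter ensures that $R^\infty=\emptyset$.

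If the runs of the machine have bounded length, some $R^n$ is empty, and the lower process has finite length by Corollary 5.1(i). Otherwise $R^n\ne R^\infty$ for all finite $n$, and the length is infinite by Corollary 5.1(ii). □

For the other parts, code finite sequences of natural numbers by natural numbers in a computable bijective way, with 0 coding the empty sequence. A *tree* now means a nonempty set of sequences closed under initial segments. It is *well-founded* if it has no infinite branch. We use the following standard results.

- The well-founded trees do not form a Borel set, and their ranks are unbounded below $\omega_1$ [11].
- Well-foundedness of computable trees is $\Pi^1_1$-complete [12, 19].
- Every computably enumerable relation on $\mathbb N$ is, effectively, a projection of the set of natural-number zeros of an integer polynomial [8, 18].

Let $\varphi(\zeta,n,n',r)$ be a semialgebraic condition over $\mathbb Q$, with $r\in\mathbb R^k$. Define a relation $R_\varphi$ on real states $(\zeta,n;r_0,\dots,r_k)$ by allowing two kinds of step:

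1. subtract 1 from a counter $r_j\ge1$;
2. pass from $(\zeta,n;0,\dots,0)$ to $(\zeta,n';n',r)$, for any real $n',r$ satisfying $\varphi(\zeta,n,n',r)$.

Only finitely many steps of the first kind can occur consecutively. After a step of the second kind, the counters can all return to zero exactly when $n'$ and the entries of $r$ are natural numbers.

Define $E_\zeta$ on $\mathbb N$ by letting $E_\zeta(n,n')$ mean that $\varphi(\zeta,n,n',r)$ holds for some $r\in\mathbb N^k$. Every infinite forward $R_\varphi$-path then yields an infinite $E_\zeta$-path. Let $\rho_\zeta$ be the step from $(\zeta,0;1,0,\dots,0)$ to $(\zeta,0;0,\dots,0)$. It has an infinite past, obtained by increasing $r_0$. Therefore

$$\rho_\zeta\in R_\varphi^\infty\iff E_\zeta\text{ has an infinite path starting at }0. \tag{5.2}$$

*Proof of (c).* Given a computable tree, compute $\varphi$, not involving $\zeta$, such that $E_\zeta(n,n')$ says that $n'$ is a child of $n$ in the tree. Then $R_\varphi^\infty=\emptyset$ exactly when the tree is well-founded. Corollary 5.1(iii) gives $\Pi^1_1$-hardness.

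By Proposition 3.1, for any three graphs, independence fails exactly when some distribution with dependent $u,v$ has an unfolding. This asserts the existence of a sequence of reals satisfying an arithmetical condition, so it is a $\Sigma^1_1$ statement. Hence the problem belongs to $\Pi^1_1$. □

*Proof of (a).* Associate with a tree $\mathcal T$ the number $\zeta=\sum_{n\in\mathcal T}4^{-n}$, which depends continuously on $\mathcal T$. Then $n'\in\mathcal T$ exactly when there are $q,j\in\mathbb N$ with

$$q=4^{n'},\qquad 2j+1\le q\zeta<2j+2.$$

The relation $q=4^{n'}$ and the relation "$n'$ extends $n$ by one term" are computable. Hence there is a single $\varphi$ such that, for every tree $\mathcal T$, the relation $E_\zeta$ is its child relation. Put $R=R_\varphi$.

By (5.2), $\rho_\zeta\notin R^\infty$ exactly when $\mathcal T$ is well-founded. So $R^\infty$ is not Borel, and neither is $\mathcal F_1^\infty$, by Corollary 5.1(iv).

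Now let $\mathcal T$ be well-founded. Call a step *$\alpha$-good* if it lies on an $R$-path with infinite past that ends at $(\zeta,n;0,\dots,0)$, where $n$ is a node of rank at least $\alpha$. We claim that $\alpha$-good steps belong to $R^\alpha$.

The initial and limit cases of the induction are immediate. A node of rank at least $\alpha+1$ has a child of rank at least $\alpha$, and the path can be prolonged to the state of that child. An $(\alpha+1)$-good step is therefore $\alpha$-good, and has an $\alpha$-good predecessor and successor. This proves the claim.

For any countable $\alpha$, a well-founded tree whose root has rank at least $\alpha$ now gives $\rho_\zeta\in R^\alpha\setminus R^\infty$. By Corollary 5.1(ii), the length of the lower process exceeds every countable ordinal. By Proposition 4.2, it equals $\omega_1$. □

The same difficulty affects the dependence graphs considered in [16]. Add a fourth study whose graph is the single edge $uv$. The first three final families are unchanged, and the fourth is their marginal over $\{u,v\}$. Its dependence graph keeps the edge exactly when $u$ and $v$ are dependent in some member of $\mathcal F_1^\infty$. So no algorithm computes the dependence graphs of the final families of four Gaussian graphical models.

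## 6. Conclusion

The stability of repeated Markov combination depends on how the studies overlap. For positive densities, the upper process is guaranteed to stop after finitely many rounds exactly for hierarchical overlaps. The lower process does so whenever there is a junction tree. With three Gaussian graphical models it can already have length $\omega_1$, and finite termination is undecidable.

It follows that pairwise agreement can be harder to analyse than joint agreement. Whether a joint Gaussian distribution has its marginals in the given models and makes $u,v$ dependent is decidable by real quantifier elimination. The corresponding question for pairwise meta-consistent subfamilies is undecidable.

These are worst-case statements, and the graphs in Theorem 5.1 are large. We do not know whether the lower process always has finite length for decomposable graphs. Nor do we know whether the upper process always stops after finitely many rounds for Gaussian graphical models, since the counterexample in Proposition 4.1 uses single distributions.
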